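# Which Representations of Multiple Measurement Vectors Can Some Inner Norm Recover?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the multiple measurement vector (MMV) problem, a row-sparse matrix $X$ is sought from $B=AX$ by minimizing a sum of norms of rows. Chen and Huo gave conditions under which every inner norm succeeds. We ask when at least one does, and show that a rank test and a linear program decide the question.

We then determine, up to a logarithmic factor, how many Gaussian measurements the best inner norm needs for an arbitrary fixed $X$. The answer is given by two combinatorial densities $d\le\delta$ of the rows. Let $A$ be $m\times n$, and let $X$ have $k$ nonzero rows and rank $r\le m$. If $m\ge C(d\log 2n+\delta\log 2k)$, a polyhedral norm built from the unordered list of row directions recovers $X$ with high probability. If $n\ge Cm$ and $m\le c(d\log(n/m)+\delta)$, then with high probability no norm does, even one chosen with knowledge of $A$ and $X$. For rows in general position and $n\ge Cm^2$, both bounds have order $(k/r)\log n$.

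For deterministic dictionaries and rows in general position, tailoring the norm to $A$ and $X$ improves the mutual incoherence bound by a factor of order $\sqrt r$. This order cannot be improved in general. The positive results use side information about $X$ and are not blind algorithms.

**Keywords:** Multiple measurement vector, inner norm, sparse representation, Gaussian dictionary, optimal transport.

## I. Introduction

Let $A\in\mathbb R^{m\times n}$ be a dictionary with atoms $a_1,\dots,a_n$. Let $X\in\mathbb R^{n\times L}$ be a nonzero matrix with rows $x_1,\dots,x_n$, written as column vectors. We denote by $S$ the index set of the nonzero rows, by $k$ its size, and by $r$ the rank of $X$. Given $B=AX$ and an *inner norm* $N$ on $\mathbb R^L$, one tries to find $X$ by solving

$$\textbf{(P1):}\quad \min\ Relax_N(X')=\sum_{j=1}^nN(x_j'),\quad\text{subject to } AX'=B.$$

Chen and Huo [1] proved that (P1) succeeds for every $N$ if the atoms are normalized and $k<(1+1/M)/2$, where $M=\max_{i\ne j}|\langle a_i,a_j\rangle|$. This is the bound known for a single vector [2]. They found that rank improves the condition for uniqueness of the sparsest solution, but obtained no such improvement for (P1). They also left open whether knowledge about $X$ can make some norms better than others.

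Later work mostly fixes the norm first. Van den Berg and Friedlander [3] showed that no norm improves on single-vector recovery uniformly over a support. They also gave instances that separate $\ell_1$ from $\ell_2$ in both directions. Davies and Eldar [4] showed that the worst case of the $\ell_q$ norms does not improve with rank. For the Euclidean norm, gains on individual or random matrices were proved in [5], [6]. Traonmilin, Gribonval and Vaiter [7] optimize the regularizer over a whole signal model, and show that atomic norms [8] suffice for that purpose.

We fix $X$ and let the norm vary. *Which matrices can (P1) return at all, and how many measurements does the best norm need?* We have not found this question in the literature. Its answer limits every rule for choosing an inner norm, including rules that look at the data. It also measures the value of knowing the source waveforms, but not their locations or amplitudes, a situation familiar in array processing [9].

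That value can be large. For a Gaussian dictionary, a smooth norm chosen independently of $A$ needs $m\ge k$. We show that a suitable polyhedral norm recovers up to order $mr/\log n$ rows in general position, however closely they are clustered, provided $r\le m$. Recovery at a comparable scale is known for sparse matrices sketched on both sides by designed random matrices [10]. Here only $A$ is random, and the rows are arbitrary.

The rank alone does not determine the gain. Nor do the numbers of rows lying in subspaces. One must also count the rows that become parallel *modulo* a subspace, and we prove that, up to a logarithm, there is no further obstruction.

Section II characterizes the recoverable matrices and defines the two densities. Section III treats incoherent dictionaries. Section IV proves the lower bounds for random dictionaries, and Section V constructs a norm that nearly meets them. Section VI discusses limitations, and Section VII concludes.

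## II. Attainable Representations

### A. Formulation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Gaussian matrices have independent standard normal entries. The letters $c,C$ denote positive absolute constants whose values may change.

*Definition 2.1:* The norm $N$ *recovers* $X$ if $X$ is the only solution of (P1). The matrix $X$ is *attainable* if some norm recovers it.

We may assume $L=r$. Indeed, a recovering norm can be restricted to the row space of $X$. Conversely, let $P$ be the orthogonal projection onto that space. A norm $N$ that recovers $X$ there extends to the recovering norm $N(Px)+\|x-Px\|_1$, because $X'P$ is feasible whenever $X'$ is. We may also apply an invertible linear map to all rows, since the norm can absorb it.

### B. Characterization

For $i\in S$, $1\le j\le n$ and $s=\pm1$, put

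$$Z_{ij}^s=(se_j-e_i)x_i^T.$$

This direction moves part of row $i$ to position $j$. Let $\mathcal C_0$ be the convex cone generated by these matrices, and let $\mathcal D_0=\{DX: D\text{ diagonal}\}$.

*Theorem 2.2:* The following are equivalent.

1. $X$ is attainable.
2. $AZ\neq0$ for every nonzero $Z\in\mathcal C_0\cup\mathcal D_0$.
3. The matrices $a_ix_i^T$, $i\in S$, are linearly independent, and there is $Y\in\mathbb R^{m\times r}$ such that, for all $i\in S$, all $j$ and $s=\pm1$,
$$\langle sa_j,Yx_i\rangle\le\langle a_i,Yx_i\rangle,\tag{2.1}$$
with strict inequality unless $sx_j$ is a positive multiple of $x_i$.

**Proof.** *1 implies 2.* The triangle inequality gives $Relax_N(X+Z_{ij}^s)\le Relax_N(X)$ for every $N$. By convexity, a small step along any $Z\in\mathcal C_0$ does not increase the objective. For $Z\in\mathcal D_0$, the function $\varepsilon\mapsto Relax_N(X+\varepsilon Z)$ is affine near zero, so a small step of one sign does not increase it. In both cases, $Z\ne0$ and $AZ=0$ would contradict uniqueness.

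*2 implies 3.* The condition on $\mathcal D_0$ is the stated independence. Take $Y$ in the relative interior of the polar of the polyhedral cone $A\mathcal C_0$. Then $\langle Y,AZ_{ij}^s\rangle\le0$, which is (2.1).

Equality holds only if $AZ_{ij}^s$ lies in the lineality space of $A\mathcal C_0$. In that case $A(Z_{ij}^s+Z')=0$ for some $Z'\in\mathcal C_0$, and hence $-Z_{ij}^s=Z'\in\mathcal C_0$. Let $U$ have rows $x_j/|x_j|$ on $S$ and zero elsewhere. The functional $\langle U,\cdot\rangle$ is nonpositive on $\mathcal C_0$, so it vanishes at $Z_{ij}^s$. This says that $sx_j$ is a positive multiple of $x_i$.

*3 implies 1.* Put $u_j=Y^Ta_j$ and $h_i=\langle u_i,x_i\rangle$. The case $j=i$, $s=-1$ gives $h_i>0$. Let $N$ have unit ball $\operatorname{conv}\{\pm x_i/h_i:i\in S\}$. By (2.1), each $u_j$ has dual norm at most one. For feasible $X'$,

$$Relax_N(X')\ge\sum_j\langle u_j,x_j'\rangle=\langle Y,B\rangle=\sum_{i\in S}h_i\ge Relax_N(X).$$

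Suppose equality holds. Then each nonzero $x_j'/N(x_j')$ is a convex combination of points $sx_i/h_i$ at which $\langle u_j,\cdot\rangle=1$. By strictness, these points are positive multiples of $x_j$. Thus $X'\in\mathcal D_0$, and independence gives $X'=X$. □

Condition 3 consists of a rank test and a linear feasibility problem. For $r=1$, it is the certificate of Fuchs [11].

### C. Two densities

Let $F$ be a nonzero subspace of $\mathbb R^r$, and let $\kappa(F)$ be the number of nonzero rows in $F$. Divide the rows outside $F$ into *classes*, putting two rows in the same class when their images in $\mathbb R^r/F$ are parallel. Two rows of a class *collide* if they are not themselves parallel.

Let $k_K$ be the size of a largest family of mutually parallel rows in the class $K$, and set

$$\nu(F)=\kappa(F)+\sum_K(|K|-k_K).$$

This is the least number of nonzero rows whose deletion leaves none in $F$ and no collision.

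*Definition 2.3:* The *density* and the *collision density* of $X$ are

$$d=\max_{F\ne0}\frac{\kappa(F)}{\dim F},\qquad \delta=\max_{F\ne0}\frac{\nu(F)}{\dim F}.$$

Clearly $k/r\le d\le\delta\le k$. The first quantity is the usual density of a matroid.

We will use the following notation twice. In each class, keep one largest parallel family and choose a representative $x_p$ from it. For each row $x_i$ of that class, choose $\alpha_i$ so that $f_i=x_i-\alpha_ix_p\in F$. For rows in $F$, put $f_i=x_i$. Then $T(F)=\{i\in S:f_i\ne0\}$ has exactly $\nu(F)$ elements.

We say the rows are in *general position* if any $r$ of the nonzero rows are independent.

*Lemma 2.4:* For rows in general position, $d=k/r$ and $\delta\le3k/r$.

**Proof.** Let $\rho=\dim F$. If $\rho<r$, then $\kappa(F)\le\rho$, which gives the value of $d$. If $\rho\ge r/3$, then $\nu(F)/\rho\le3k/r$. Otherwise $r\ge2\rho+2$. Any $\rho+1$ of the vectors $f_i$, $i\in T(F)$, would involve at most $2\rho+2$ rows, and so would be independent. As they lie in $F$, we get $\nu(F)\le\rho$. □

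*Example 2.5:* Let $r,p\ge2$, and take the $k=p(r-1)$ rows $e_a+te_r$, with $1\le a<r$ and $1\le t\le p$. No two are parallel. Rows with different $a$ are independent, so $d\le p$. However, $F=\mathbb Re_r$ gives $\delta\ge(p-1)(r-1)\ge k/2$.

## III. Incoherent Dictionaries

### A. A sufficient condition

*Theorem 3.1:* Let $A$ have unit columns and mutual incoherence $M>0$. Then $X$ is attainable if

$$1+\sqrt{(k-1)(\delta-1)}<(1+1/M)/2.\tag{3.1}$$

In particular, rows in general position are attainable if $k\le\sqrt{r/12}\,(1/M-1)$.

For $r=1$ we have $\delta=k$, and (3.1) is exactly the bound in [1], [2].

**Proof.** Suppose $Z\in\mathcal C_0\cup\mathcal D_0$ is nonzero and $AZ=0$. Let $F$ be the row space of $Z$, let $\rho=\dim F$, and let $T=T(F)$. In either case $Z=\sum_{i\in S}w_ix_i^T$, where the vectors $w_i\in\mathbb R^n$ satisfy

$$\sum_{j\ne i}|w_i(j)|\le|w_i(i)|.\tag{3.2}$$

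We claim that $Z=\sum_{i\in T}w_if_i^T$. For $Z\in\mathcal D_0$, each $w_i$ is a multiple of $e_i$. Only rows in $F$ can then contribute, and the claim follows.

For $Z\in\mathcal C_0$, let $Q$ project onto $F^\perp$. Let $U$ have rows $Qx_j/|Qx_j|$, or zero when $Qx_j=0$. Then $\langle U,Z\rangle=0$, while $\langle U,Z_{ij}^s\rangle\le0$ for every generator. So equality holds for each generator used in $Z$. Consequently, if $x_i\notin F$, the vector $w_i$ is supported on the class of $i$.

The equation $ZQ=0$ therefore splits over the classes and gives $\sum_{i\in K}\alpha_iw_i=0$ for each $K$. Hence $\sum_{i\in K}w_ix_i^T=\sum_{i\in K}w_if_i^T$, which proves the claim.

Every $z$ in the column space of $Z$ is now a combination of the $w_i$ with $i\in T$. By (3.2) and the triangle inequality, $\|z_{T^c}\|_1\le\|z_T\|_1$. In particular, the restrictions $z_T$ form a space of dimension $\rho$.

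The orthogonal projection $\Pi$ of $\mathbb R^T$ onto that space has a diagonal entry $\Pi_{ii}=\theta\ge\rho/|T|\ge1/\delta$. Choose $z$ with $z_T=\Pi e_i$. The other entries of $z_T$ have sum of squares $\theta-\theta^2$, so

$$\|z\|_1\le2\|z_T\|_1\le2\theta\Big(1+\sqrt{(k-1)(\delta-1)}\Big).$$

On the other hand, $\langle a_i,Az\rangle=0$ gives $\|z\|_1\ge(1+1/M)\theta$. This contradicts (3.1), and Theorem 2.2 applies. The last assertion follows from Lemma 2.4. □

### B. Sharpness

Let $X_0$ be a $k\times r$ matrix of rank $r$, and let $\Pi$ project onto its column space. Assume all $\Pi_{ii}<1$. Set $D=\operatorname{diag}(\sqrt{1-\Pi_{ii}})$ and

$$A=\begin{bmatrix}D&D\\ I-\Pi&-(I-\Pi)\end{bmatrix}.\qquad\text{Then}\quad A\begin{bmatrix}X_0\\0\end{bmatrix}=A\begin{bmatrix}0\\X_0\end{bmatrix}.$$

Normalizing the atoms rescales the rows of both representations in the same way. They have equal objective values for every norm, so neither is attainable. The mutual incoherence is $M=\max_{i\ne j}|\Pi_{ij}|/(2D_{ii}D_{jj})$.

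If $r\geq4$ is a power of 4 and $2\le p\le r/2+1$, there are $p$ orthonormal bases of $\mathbb R^r$ with all cross inner products equal to $\pm r^{-1/2}$ [12]. Take their vectors as the rows of $X_0$. Then $M=1/(2(p-1)\sqrt r)$ and $k=pr\le\sqrt r/M$.

An arbitrarily small perturbation puts the rows in general position, and $M$ varies continuously. Thus the order $\sqrt r/M$ in Theorem 3.1 cannot be improved in general.

## IV. Necessary Conditions for Random Dictionaries

### A. The cost of collisions

*Theorem 4.1:* Suppose the law of $A$ is invariant under changing the signs of any columns. If $m\le\delta/8$, then $X$ is attainable with probability at most $e^{-\delta/16}$.

**Proof.** Let $F$ attain $\delta$, and put $\rho=\dim F$. Choose a maximal family of disjoint colliding pairs. Call these pairs, and the single nonzero rows in $F$, *blocks*. Deleting all blocks leaves no collision, so their number $\ell$ satisfies $2\ell\ge\nu(F)=\delta\rho$.

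Suppose $Y$ is as in Theorem 2.2. A row in $F$ gives $\langle Y,a_ix_i^T\rangle>0$. For a colliding pair, write $x_i-\alpha x_j=f\in F$ and $s=\operatorname{sign}\alpha$. Add inequality (2.1) for $(i,j,s)$ to $|\alpha|$ times the one for $(j,i,s)$. Both are strict, so

$$\langle Y,(a_i-sa_j)f^T\rangle>0.$$

We obtain $\ell$ matrices in an open half-space of $\mathbb R^m\otimes F$. Reversing the signs of the atoms in one block reverses exactly one of these matrices.

By the Schläfli–Cover count [13], $\ell$ vectors in dimension $m\rho$ have at most $2\sum_{j<m\rho}\binom{\ell-1}{j}$ signings that lie in an open half-space through the origin. Since $m\rho\le\ell/4$, Hoeffding's inequality bounds the probability by

$$\mathbb P\{\operatorname{Bin}(\ell,1/2)\le\ell/4\}\le e^{-\ell/8}\le e^{-\delta/16}.\qquad\square$$

The theorem also applies to *any* fixed dictionary when the rows of $X$ receive independent random signs.

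### B. The cost of locating the rows

*Theorem 4.2:* Let $A$ be Gaussian, $r\le m$ and $n\ge Cm$. If $m\le c\,d\log(n/m)$, then $X$ is attainable with probability at most $3e^{-cm}$.

**Proof.** Let $F$ attain $d$, and let $T$ index the nonzero rows in $F$. These rows span $F$. We first rescale them, following Barthe and Forster [14], [15].

Every subset of these rows has size at most $d$ times its rank, with equality for $T$. By Edmonds' description of the base polytope [16], the constant vector $1/d$ is a convex combination of indicator vectors of bases. The Cauchy–Binet formula then shows that

$$\varphi(t)=\log\det\nolimits_F\Big(\sum_{i\in T}e^{t_i}x_ix_i^T\Big)-\frac1d\sum_{i\in T}t_i$$

is bounded below. Hence its gradient takes arbitrarily small values.

Put $y_i=e^{t_i/2}x_i$, and let $\Pi$ project onto the column space of the matrix with rows $y_i$. Since $\partial_i\varphi=\Pi_{ii}-1/d$, we can choose $t$ so that all $\Pi_{ii}\le2/d$. This choice does not depend on $A$.

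Gluskin's theorem, as stated in [17, Theorem 1.1], says that for $n\ge Cm$ the set $\operatorname{conv}\{\pm a_j\}$ contains the centered ball of radius $R=c\sqrt{\log(n/m)}$, with probability at least $1-2e^{-cm}$. On this event, a certificate $Y$ satisfies

$$R\sum_{i\in T}|Yy_i|\le\sum_{i\in T}\langle a_i,Yy_i\rangle=\sum_{i\in T}\langle A_T\Pi e_i,Yy_i\rangle.$$

All $Yy_i$ are nonzero, so $R\le\max_i|A_T\Pi e_i|$.

The vector $A_T\Pi e_i$ is Gaussian with covariance $\Pi_{ii}I_m$, and $|T|\le dm$. Gaussian concentration and a union bound give, with probability at least $1-e^{-m}$,

$$\max_i|A_T\Pi e_i|^2\le\frac2d\Big(\sqrt m+\sqrt{2(m+\log|T|)}\Big)^2\le\frac{20m}{d}+8.$$

For suitable constants in the hypotheses, this is less than $R^2$. So no certificate exists. □

## V. A Nearly Optimal Inner Norm

The proof of the upper bound has three parts. We first bound the number of measurements by a Gaussian width taken in the nuclear norm. We then build an inner norm whose width is controlled by a single $r\times r$ matrix. Finally, we find coordinates in which that matrix is small.

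### A. Nuclear norm preparation

Gordon's escape theorem [18] does not apply directly, because the same $A$ acts on every column. For a cone $\mathcal C\subset\mathbb R^{n\times r}$ containing zero and a Gaussian $n\times r$ matrix $G$, define

$$w(\mathcal C)=\mathbb E\sup\{\langle G,Z\rangle:Z\in\mathcal C,\ \|Z\|_*\le1\}.$$

*Lemma 5.1:* Let $A$ be Gaussian, $r\le\min(m,n)$ and $m\ge Cw(\mathcal C)^2$. With probability at least $1-e^{-cm}$,

$$\|AZ\|_*\ge c\sqrt m\,\|Z\|_*\quad\text{for all }Z\in\mathcal C.$$

We follow the strategy of Schechtman and of Liaw et al. [19], [20] for vectors, which is to prove sub-Gaussian increments. The estimate for polar factors in Step 2 is a form of Li's perturbation bound [21].

**Proof.** Put $R_A=(A^TA+mI)^{1/2}$ and

$$f(A,Z)=\|R_AZ\|_*=\left\|\begin{bmatrix}AZ\\ \sqrt m\,Z\end{bmatrix}\right\|_*\le\|AZ\|_*+\sqrt m\,\|Z\|_*.\tag{5.1}$$

*Step 1: the mean.* Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $Z$. Stack a Gaussian $m\times r$ matrix over $\sqrt m\,I_r$, and let $\Delta$ be the triangular factor in its QR decomposition. By rotation invariance, $f(A,Z)$ has the law of $\|\Delta\operatorname{diag}(\sigma)\|_*$, which is at least $\sum_a\sigma_a\Delta_{aa}$.

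The entry $\Delta_{aa}$ is the distance of column $a$ from the span of the preceding columns. Thus $\Delta_{aa}^2\ge m+\chi^2_{m-a+1}$. For $a\le\lceil r/2\rceil$, this chi-square variable exceeds $m/4$ with probability at least $1/12$, by the Paley–Zygmund inequality. These indices carry at least half of $\sum_a\sigma_a$. Hence, for an absolute $c_0>0$,

$$\mathbb Ef(A,Z)\ge(1+c_0)\sqrt m\,\|Z\|_*.\tag{5.2}$$

*Step 2: a deterministic estimate.* Fix $Z,Z'$. By rotation invariance, we may restrict $A$ to a subspace containing their columns. In Steps 2 and 3 we therefore assume $r\le n\le2r$. We append zero columns to make $Z,Z'$ square.

Let $\mathcal K=\{A:\|A\|\le5\sqrt m\}$ and $\phi(A)=f(A,Z)-f(A,Z')$. We claim that

$$|\phi(A)-\phi(A')|\le16\|Z-Z'\|_F\|A-A'\|_F\quad\text{for all }A\text{ and all }A'\in\mathcal K.\tag{5.3}$$

Write $R=R_A$ and $R'=R_{A'}$. The Araki–Yamagami inequality [22] states that $V\mapsto(V^TV)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. It gives $\|R-R'\|_F\le\sqrt2\|A-A'\|_F$.

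At an invertible matrix $V$, take polar decompositions $RV=UH$ and $R'V=U'H'$. The gradient of $V\mapsto\|RV\|_*-\|R'V\|_*$ is $RU-R'U'$. Put

$$D=RR'^{-1},\quad O=U^TU',\quad E_1=U^T(D-I)U',\quad E_2=U^T(D^{-1}-I)^TU'.$$

From $UH=DU'H'$ we obtain $H=OH'+E_1H'$ and $H'=HO+HE_2$. Adding these gives

$$H(I-O)+(I-O)H'=HE_2+E_1H'.$$

Use an eigenbasis of $H$ on the left and one of $H'$ on the right. Each entry of $I-O$ is then a convex combination of the corresponding entries of $E_1$ and $E_2$. Since $R,R'\succeq\sqrt m\,I$,

$$\|U-U'\|_F\le\|E_1\|_F+\|E_2\|_F\le2\|R-R'\|_F/\sqrt m.$$

As $\|R'\|\le\sqrt{26m}$, the gradient has Frobenius norm at most $(1+2\sqrt{26})\|R-R'\|_F\le16\|A-A'\|_F$. The function is Lipschitz and almost every $V$ is invertible, so (5.3) follows.

*Step 3: increments.* Let $\pi$ be the nearest-point map onto the convex set $\mathcal K$. By (5.3), $\phi\circ\pi$ is $16\|Z-Z'\|_F$-Lipschitz, and

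$$|\phi(A)-\phi(\pi A)|\le16\|Z-Z'\|_F\operatorname{dist}(A,\mathcal K).$$

Since $\mathbb E\|A\|\le\sqrt m+\sqrt{2m}$, the set $\mathcal K$ has probability at least $1/2$. The distance to it is therefore a 1-Lipschitz function with median zero. Gaussian concentration, applied to both terms, shows that $\phi-\mathbb E\phi$ has sub-Gaussian norm at most $C\|Z-Z'\|_F$.

*Step 4: the supremum.* We use the majorizing measure theorem in the form [20, Theorem 4.1]. It bounds the oscillation of a process with such increments by $C$ times the Gaussian width plus $Cu$ times the diameter of the index set, with probability at least $1-e^{-u^2}$. Since $f(A,0)=0$, this gives

$$|f(A,Z)-\mathbb Ef(A,Z)|\le C(w(\mathcal C)+2u)$$

for all $Z\in\mathcal C$ with $\|Z\|_*\le1$. Take $u$ to be a small multiple of $\sqrt m$, so that the right side is at most $c_0\sqrt m/2$. Now combine (5.1) and (5.2). □

### B. Construction of the norm

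Let $v_1,\dots,v_q$ be unit vectors on the distinct lines spanned by the nonzero rows. Let $k_l$ be the number of rows on line $l$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$, and let $g\sim\gamma$. For $b\in\mathbb R^q$, consider the convex cells

$$V_l=\{y:\langle y,v_l\rangle-b_l\ge|\langle y,v_p\rangle|-b_p\ \text{ for all }p\}.$$

The sets $\pm V_l$ partition $\mathbb R^r$ up to a null set. As in [23], we choose $b$ so that

$$\gamma(V_l)=k_l/(2k),\qquad\min_lb_l=0.$$

To find it, minimize $\mathbb E\max_l(|\langle g,v_l\rangle|-b_l)+\sum_lk_lb_l/k$. This function is invariant under common shifts of the $b_l$, and is at least $\max_lb_l/k$ when $\min_lb_l=0$. So it has a minimizer, at which the partial derivatives $k_l/k-2\gamma(V_l)$ vanish. Note that $\langle y,v_l\rangle\ge b_l$ on $V_l$.

*Definition 5.2:* Put $\tau=\sqrt{2\log(8n^2)}$. The *balanced norm* is the norm with unit ball $\operatorname{conv}\{\pm v_l/(b_l+\tau)\}$.

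Let $\mu_l$ be $\gamma$ conditioned on $V_l$. Let $\Phi_l$ be the Brenier map from $\gamma$ to $\mu_l$, that is, the optimal transport map for squared distance. Put $\xi_l=\Phi_l(g)-g$, and define

$$\Lambda=\sum_lk_l\big(\tau^2v_lv_l^T+\mathbb E\,\xi_l\xi_l^T\big).$$

We use three published results.

- Talagrand's inequality [24]: $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. In particular, $\mathbb E|\xi_l|^2\le2\log2k$.
- Caffarelli's theorem [25]: the Brenier map from $\gamma$ to $\gamma$ conditioned on a convex set is 1-Lipschitz.
- For independent positive semidefinite $r\times r$ matrices $M_i$, we have $\mathbb E\|\sum M_i\|\le2\|\sum\mathbb EM_i\|+C\log(2r)\,\mathbb E\max_i\|M_i\|$; see [26].

*Lemma 5.3:* Let $N$ be the balanced norm, and let $\mathcal C$ be the cone generated by $\{Z:Relax_N(X+Z)\le Relax_N(X)\}$. Then

$$w(\mathcal C)^2\le C(\|\Lambda\|+\log2r\,\log2k).$$

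**Proof.** Changing the signs of rows does not change the width. So assume each nonzero $x_i$ is a positive multiple of some $v_l$, where $l=l(i)$. Let $g_j$ be the rows of $G$. Consider the event that

$$\max_p|\langle g_j,v_p\rangle|\le\tau\quad(j\notin S),\qquad\langle\Phi_l(g_i),v_l\rangle\le\tau\quad(i\in S).$$

Since $\mu_l\le2k\gamma$, it fails with probability at most $2kne^{-\tau^2/2}\le1/4$. On this event, define $U$ by $u_j=g_j$ for $j\notin S$, and

$$u_i=\Phi_l(g_i)+t_iv_l,\qquad t_i=b_l+\tau-\langle\Phi_l(g_i),v_l\rangle\in[0,\tau]\qquad(i\in S).$$

Because $\Phi_l(g_i)\in V_l$, we have for every $p$

$$|\langle u_i,v_p\rangle|\le\langle\Phi_l(g_i),v_l\rangle-b_l+b_p+t_i=b_p+\tau.$$

Thus all rows of $U$ have dual norm at most one. Also $\langle u_i,v_l\rangle=b_l+\tau\ge N(v_l)$. Hence $U$ is a subgradient of $Relax_N$ at $X$, and

$$\langle G,Z\rangle\le\langle G-U,Z\rangle\le\|G-U\|\,\|Z\|_*\qquad(Z\in\mathcal C).$$

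Let $\Xi$ have the independent rows $\Phi_l(g_i)-g_i$, $i\in S$. Then $\|G-U\|\le\|\Xi\|+\|\Lambda\|^{1/2}$.

The length of each row of $\Xi$ is a 2-Lipschitz function of $g_i$, with mean at most $\sqrt{2\log2k}$. The largest squared length therefore has mean at most $C\log2k$. The matrix inequality above gives

$$\mathbb E\|\Xi\|^2\le2\|\Lambda\|+C\log2r\,\log2k.$$

By Markov's inequality, the supremum defining $w(\mathcal C)$ obeys the required bound with probability at least $1/2$. It is a 1-Lipschitz function of $G$, so its mean exceeds its median by at most one. □

### C. Choice of coordinates

For an invertible matrix $W$, let $\Lambda(W)$ be the matrix $\Lambda$ built from the directions $Wv_l/|Wv_l|$. The next lemma plays the role of radial isotropic position [14], [15]. It balances the transport displacements as well as the directions, and this is where collisions enter.

*Lemma 5.4:* There is an invertible $W$ such that

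$$\|\Lambda(W)\|\le\tau^2d+2\delta\log(2ek^2)+1.$$

**Proof.** *Step 1: an entropy bound.* Fix any coordinates, and let $P$ and $Q=I-P$ be orthogonal projections. Let $J=(l,s)$ be the label for which $g\in sV_l$. Writing $\mathsf H$ for Shannon entropy, we claim

$$\sum_lk_l\,\mathbb E|P\xi_l|^2\le2k\,\mathsf H(J\mid Qg).\tag{5.4}$$

Couple the marginals $Q\gamma$ and $Q\mu_l$ optimally, and then couple the conditional laws of the $P$-components optimally. Talagrand's inequality and the chain rule for relative entropy give

$$\mathbb E|\xi_l|^2\le W_2^2(Q\mu_l,Q\gamma)+2\big[\mathrm{KL}(\mu_l\|\gamma)-\mathrm{KL}(Q\mu_l\|Q\gamma)\big].$$

Since $\mathbb E|Q\xi_l|^2\ge W_2^2(Q\mu_l,Q\gamma)$, twice the bracket bounds $\mathbb E|P\xi_l|^2$. By the symmetry $g\mapsto-g$, the average of the brackets with weights $k_l/k$ is $\mathsf H(J)-I(J;Qg)$. This proves (5.4).

*Step 2: a fixed point.* The map equal to $sv_l$ on $sV_l$ is the gradient of a convex function. It is therefore the Brenier map from $\gamma$ to the measure with mass $k_l/(2k)$ at each of $\pm v_l$.

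Brenier maps from $\gamma$ are unique, and converge in probability when their targets converge weakly with bounded second moments [27, Corollary 5.23]. Hence the cells are unique up to null sets, and their indicators depend continuously on $W$ in $L^1(\gamma)$. The same stability result then applies to the maps $\Phi_l$. The bound $\mu_l\le2k\gamma$ supplies uniform integrability, so $\Lambda(W)$ is continuous.

For each positive integer $t$, the map $\Theta\mapsto\Lambda(e^{-t\Theta})$ sends the compact convex set

$$\{\Theta\succeq0:\operatorname{tr}\Theta\le k(\tau^2+2\log2k)\}$$

into itself. By Brouwer's theorem, it has a fixed point $\Theta_t$. Put $W_t=e^{-t\Theta_t}$, and pass to a subsequence along which $\Theta_t\to\Theta$.

Let $F$ be the eigenspace for the largest eigenvalue of $\Theta$. Let $P$ project onto $F$, and put $Q=I-P$. It suffices to prove

$$\operatorname{tr}(P\Lambda(W_t))\le\tau^2\kappa(F)+2\nu(F)\log(2ek^2)+o(1).\tag{5.5}$$

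Indeed, the left side tends to $\|\Theta\|\dim F$, and $\|\Lambda(W_t)\|\to\|\Theta\|$. Any sufficiently large $t$ in the subsequence then proves the lemma.

*Step 3: the limiting geometry.* For a fixed $\eta>0$ and nonzero vectors $y_t$,

$$|Qy_t|\ge\eta|y_t|\quad\text{implies}\quad|PW_ty_t|/|W_ty_t|\to0.\tag{5.6}$$

This is vacuous if $Q=0$. Otherwise, let $P_t$ be the spectral projection for the $\dim F$ largest eigenvalues of $\Theta_t$. Then $P_t\to P$. For large $t$, these eigenvalues exceed the others by a fixed $\varepsilon>0$. Thus

$$\frac{|P_tW_ty_t|}{|W_ty_t|}\le e^{-\varepsilon t}\frac{|y_t|}{|(I-P_t)y_t|}\to0,$$

which proves (5.6).

From here on, $v_l$ denotes an original direction and $v_l^t=W_tv_l/|W_tv_l|$. The cells, the offsets $b_l$ and the label $J$ are those of the $v_l^t$. By (5.6), $Pv_l^t\to0$ whenever $v_l\notin F$. The direction terms of $\Lambda(W_t)$ therefore contribute at most $\tau^2\kappa(F)+o(1)$ to (5.5).

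Define the *type* of a label $(l,s)$ to be $0$ if $v_l\in F$, and $sQv_l/|Qv_l|$ otherwise. Let $\Gamma$ be the type of $J$. We show that, on the event $\Gamma\ne0$, the type can be predicted from $Qg$ with vanishing error.

Among the labels of nonzero type, choose one that maximizes $s\langle Qg,v_l^t\rangle-b_l$, and predict its type. Suppose the prediction is wrong and $\Gamma\neq0$. Then two labels $(l,s)$ and $(p,s')$ of different nonzero types change order between $g$ and $Qg$. With $z=sv_l^t-s'v_p^t$, this implies

$$|\langle g,z\rangle-(b_l-b_p)|\le|\langle g,Pz\rangle|.\tag{5.7}$$

We have $z=W_ty_t$, where $y_t=\alpha sv_l-\alpha's'v_p$ and $\alpha,\alpha'>0$. The vectors $sQv_l$ and $s'Qv_p$ are nonzero and are not positive multiples of each other. Hence $|Qy_t|\ge\eta(\alpha+\alpha')\ge\eta|y_t|$, with $\eta>0$ independent of $t$.

By (5.6), $\theta=|Pz|/|z|$ tends to zero. Comparing each side of (5.7) with $\sqrt\theta\,|z|$ shows that (5.7) has probability at most $\sqrt\theta+\theta$, whatever the offsets are. There are finitely many pairs of labels, so Fano's inequality gives

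$$\mathsf H(\Gamma\mid Qg,\mathbf 1_{\Gamma=0})\to0.$$

*Step 4: counting.* It follows that

$$\mathsf H(J\mid Qg)\le\mathsf H(\mathbf 1_{\Gamma=0})+\mathsf H(J\mid\Gamma)+o(1).$$

Write $\kappa=\kappa(F)$. Since $\mathbb P(\Gamma=0)=\kappa/k$, we have $k\mathsf H(\mathbf 1_{\Gamma=0})\le\kappa\log(ek)$. Each class $K$ gives two opposite types, so

$$k\mathsf H(J\mid\Gamma)\le\kappa\log2k+\sum_K\ \sum_{\text{lines }l\text{ of }K}k_l\log\frac{|K|}{k_l}.$$

In an inner sum, the line of largest multiplicity contributes at most $|K|-k_K$. The other lines together contribute at most $(|K|-k_K)\log k$. Therefore

$$k\mathsf H(J\mid Qg)\le\nu(F)\log(2ek^2)+o(1).$$

Together with (5.4), this proves (5.5). □

### D. Main result

*Theorem 5.5:* Let $X$ be any fixed nonzero matrix with $n$ rows, $k$ of them nonzero, and with rank $r$ and densities $d,\delta$. Let $A$ be an $m\times n$ Gaussian dictionary with $m\ge r$.

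1. There is a polyhedral norm, depending only on $n$ and on the lines spanned by the rows with their multiplicities, that recovers $X$ with probability at least $1-e^{-cm}$ whenever
$$m\ge C(d\log2n+\delta\log2k).$$
2. The probability that any norm recovers $X$ is at most $3e^{-cm}$ whenever $n\ge Cm$ and
$$m\le c\big(d\log(n/m)+\delta\big).$$

**Proof.** Apply the matrix $W$ of Lemma 5.4 to the rows, and take the balanced norm in these coordinates. Lemma 5.3 gives

$$w(\mathcal C)^2\le C(d\log2n+\delta\log2k+\log2r\,\log2k).$$

Under the hypothesis of part 1, we have $k\le dr\le m^2$. The last term in parentheses is thus at most $2\log^2(2m)$. If the constant in the hypothesis is large enough, the whole bound is a sufficiently small fraction of $m$ for Lemma 5.1 to apply. Then no nonzero $Z\in\mathcal C$ satisfies $AZ=0$, so $X$ is recovered.

In part 2, one of the two summands is at least half of the sum. For a small enough constant, Theorem 4.1 or Theorem 4.2 applies. □

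Lemma 2.4 now gives matching bounds.

*Corollary 5.6:* In the setting of Theorem 5.5, let the rows be in general position. Then part 1 holds whenever $m\ge C(k/r)\log2n$. If $n\ge Cm^2$, part 2 holds whenever $m\le c(k/r)\log2n$.

No separation between the rows is required. In particular, if $r\ge C\log2n$, each fixed matrix with rows in general position and $k\le m$ is recovered with high probability by its own norm. At such ranks, this covers every matrix in general position to which the uniqueness theorem [1, Theorem 2.4] applies.

## VI. Discussion

### A. Why a nonsmooth norm?

Suppose $N$ is chosen independently of a Gaussian $A$ and is differentiable at the nonzero rows of $X$. Optimality requires $A_S^TY=U$, where $U$ is the fixed nonzero matrix of gradients. If $m<k$, a fixed nonzero vector almost surely lies outside the range of $A_S^T$. Such a norm therefore needs $m\ge k$. This includes every $\ell_q$ norm with $1<q<\infty$, in any fixed coordinates. By contrast, Corollary 5.6 with $r=m$ allows $k$ of order $m^2/\log n$.

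### B. Collisions cannot be ignored

The matrix of Example 2.5 has $d\le2k/r$, yet by Theorem 4.1 every norm needs order $k$ measurements. After an arbitrarily small perturbation into general position, order $r+(k/r)\log n$ measurements suffice. Our results concern exact recovery. The change of coordinates in Lemma 5.4 may be badly conditioned, and we make no claim about noise in the original coordinates.

### C. Scope and open questions

The matrix $X$ must be fixed before $A$ is drawn. To see this, take disjoint sets $S,S'$ of size $k=m+r$, and let the columns of $X_S$ span the kernel of $A_S-A_{S'}$. For Gaussian $A$, the rows are almost surely in general position. They can be moved to $S'$ without changing $B$, so $X$ is not attainable.

The norm in Theorem 5.5 needs the row directions, although it needs neither their positions nor their signs or lengths. Once it is known, (P1) is a linear program. Our proof of its existence uses a fixed point, and we do not know how to compute it efficiently from the directions alone.

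For general $X$, a factor $\log2k$ separates the upper and lower bounds on the collision term. We have not determined the exact order of that term, or whether the assumption $r\le m$ can be removed.

## VII. Conclusion

We characterized the representations that (P1) can recover with some inner norm. For a fixed matrix of rank at most $m$ and a Gaussian dictionary, the collision density gives the number of measurements needed by the best norm, up to a logarithmic factor. Knowing the row directions and their multiplicities is enough to come within that factor. For rows in general position, a tailored norm multiplies the recoverable sparsity by order $\sqrt r$ under mutual incoherence, and by order $r$ for Gaussian dictionaries with $r\le m$ and $n\ge Cm^2$.

## References

[1] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, 2006.

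[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

[3] E. van den Berg and M. P. Friedlander, "Theoretical and empirical results for recovery from multiple measurements," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[4] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[5] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

[7] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

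[8] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[9] J. Li and R. T. Compton, "Maximum likelihood angle estimation for signals with known waveforms," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[10] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[11] J. J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[12] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. 14, 1965.

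[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[17] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," arXiv:1907.07258.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988.

[19] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, vol. 200, 2006.

[20] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

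[21] R.-C. Li, "Relative perturbation bounds for the unitary polar factor," *BIT*, vol. 37, 1997.

[22] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Comm. Math. Phys.*, vol. 81, 1981.

[23] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[24] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[25] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[26] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[27] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
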